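# What Does a Longer Shortlist Buy? Minimax Category-level Regret in Bi-level Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-level contextual bandit keeps $B$ categories of arms in each round and then plays an arm from one of them. We ask how much reward the first step must discard, as a function of $B$. Consider linear rewards in dimension $d\ge2$, pools of $K$ arms drawn from a known distribution, and at least $2B$ categories. For $B\ge2$ and $T\ge d^2$, we prove that the minimax category-level regret is, up to absolute constants,

$$B^{-2/(d-1)}\sqrt{dT\,\min\{d,\ \log(K/B)\}}.$$

The number of categories does not appear, and a single algorithm attains this rate together with nearly optimal overall regret. Under a category margin $\zeta$ and with large pools, the optimal category enters the shortlist after $\Theta\big(d^2\zeta^{-2}B^{-4/(d-1)}\big)$ rounds. The $(B\zeta)^{-2}$ scaling stated for hierarchical neural bandits is therefore the right law for linear rewards only in dimension three. We also give versions for unknown and adaptively chosen pools. The main tool is a randomized polytope approximation that preserves a prescribed mean.

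## 1 Introduction

Online recommenders often narrow down their candidates before choosing one. Qi et al. (2026) formalize this as a bi-level contextual bandit. The reward of a category is the best expected reward among its arms. Their algorithm, H₂N-Bandit, keeps $B$ categories and runs an optimistic rule on the arms inside them.

The cost of a larger $B$ is plain, since more arms must be scored. The benefit is less clear. Theorem 5.2 of Qi et al. states that, under a margin $\zeta$, the optimal category is kept after a number of rounds proportional to $(B\zeta)^{-2}$. Read as a scaling law, this says that doubling the shortlist is worth four times as much data. What is the best exchange rate between shortlist length and data that any learner can achieve?

For linear rewards, existing results give two bounds on the reward discarded by the filter. Bandit algorithms give order $\sqrt T$, with no gain from $B$. Polytope approximation gives order $B^{-2/(d-1)}T$, with no gain from learning. We show that the two gains multiply, and that the only further gain is to replace $\log K$ by $\log(K/B)$. Our contributions are as follows.

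**Minimax Rate.** We determine the category-level regret up to absolute constants, jointly in $d,K,B$ and $T$. The same analysis gives the time needed to capture the optimal category. With large pools, $B$ categories are worth a factor $B^{4/(d-1)}$ in data. This is $B^4$ in the plane, $B^2$ in dimension three, and only a constant when $B\le2^d$.

**Proposed Framework.** We round the arms into the convex hull of a short random list so that the rounding errors have weighted mean zero. We then run exponential weights on these errors, which are much smaller than the arms themselves.

**Lower Bound.** We bound the information that adaptive measurements reveal under any sub-Gaussian prior. As a consequence, choosing half of $2B$ categories is as hard, in the minimax sense, as choosing $B$ individual arms.

## 2 Related Works

Our category-level regret is the category-level error in the analysis of Qi et al. (2026). It is also the *nominator regret* of Hron et al. (2021). It is at most the ordinary regret, so linear bandit guarantees (Abbasi-Yadkori et al., 2011; Chu et al., 2011; Li et al., 2019; Jin, 2026) bound it, but without any dependence on $B$. For unstructured arms, Chen et al. (2025) study retaining the best arm in a subset. Wang (2026) obtains a $\sqrt{\log(K/B)}$ factor for shortlists under per-arm sampling caps. Tong et al. (2026) bound the ordinary regret of LinUCB on a small persistent candidate set. Gollapudi et al. (2021) and Bhaskara et al. (2023) study the value of several guesses under other feedback models. We know of no earlier rate in $B$ for linear rewards with noisy bandit feedback.

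The exponent $2/(d-1)$ comes from polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975). It also governs regret-minimizing sets (Nanongkai et al., 2010; Agarwal et al., 2017), which are the version of our problem without data. Our algorithm borrows optimal design (Kiefer & Wolfowitz, 1960; Ruan et al., 2021), phased elimination (Lattimore & Szepesvári, 2020), weight capping (Warmuth & Kuzmin, 2008) and a variance bonus (Auer et al., 2002). Our lower bound uses coordinate blocks as in Chu et al. (2011). Its information inequality extends the Gaussian-prior calculation used by Chen et al. (2024).

## 3 Problem Definition

In round $t\in[T]$ the learner sees a nonempty pool $\mathcal X_t$ of at most $K$ arms in the unit ball of $\mathbb R^d$. The pool is covered by categories $\mathcal X_{c,t}$, which may overlap. The learner keeps at most $B$ categories, with union $\widetilde{\mathcal X}_t$, plays $x_t\in\widetilde{\mathcal X}_t$, and observes

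$$r_t=\langle x_t,\theta\rangle+\omega_t .$$

The parameter $\theta$ is unknown and $\|\theta\|\le1$. The noise is i.i.d., centered and $1$-sub-Gaussian. In an *i.i.d. instance*, the pools and their categories are drawn independently from a distribution $\mathcal D$.

**Learning Objective.** The category-level error and the two regrets are

$$\mathrm{err}_t=\max_{x\in\mathcal X_t}\langle x,\theta\rangle-\max_{x\in\widetilde{\mathcal X}_t}\langle x,\theta\rangle,\qquad R_C(T)=\sum_{t\le T}\mathrm{err}_t,\qquad R(T)=\sum_{t\le T}\max_{x\in\mathcal X_t}\langle x-x_t,\theta\rangle .$$

An instance has *margin* $\zeta$ if, in every round, the best arm of each suboptimal category is at least $\zeta$ worse than the optimal arm.

**Notation.** Unless stated otherwise, $d,B,T\ge2$ and $K\ge2B$. The letters $c,C$ denote positive absolute constants. Put

$$\eta=B^{-2/(d-1)},\quad \Lambda=\min\{d,\log(K/B)\},\quad b=\max\{1,\lfloor B/4\rfloor\},\quad \varepsilon=\min\{1,C_1b^{-2/(d-1)}\},$$

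where the absolute constant $C_1\ge1$ is fixed in Appendix E. Since $b\ge B/7$, we have $\varepsilon\le C\eta$. For nonempty $L\subseteq A$, write

$$\mathrm{gap}(A,L;\vartheta)=\max_{a\in A}\langle a,\vartheta\rangle-\max_{a\in L}\langle a,\vartheta\rangle .$$

## 4 Proposed Framework

**Overview.** Algorithm 1 lists at most $B$ arms and keeps one category for each. It is given $\mathcal D$ and works in phases, where phase $\ell\ge0$ consists of the rounds $2^\ell\le t<2^{\ell+1}$. The first level builds the list from the previous phase's data. The second level chooses the arm to play, which takes one place on the list.

> **Algorithm 1.** In round $t$ of phase $\ell$:
> 1. Draw $x_t$ from the pruned pool $P_\ell(\mathcal X_t)$ using the design rule $\pi_\ell$ (Subsec. 4.2).
> 2. If $\ell\ge1$, run Select (Subsec. 4.1) on the rescaled pool $A_{\ell-1}(\mathcal X_t)$ and the vectors $Z_\tau$ of phase $\ell-1$. Let $L$ be the corresponding arms. If $\ell=0$, let $L=\emptyset$.
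> 3. Keep one category for each arm of $L\cup G(\mathcal X_t)\cup\{x_t\}$, where $G$ is the safety list (Subsec. 4.1). Play $x_t$.

### 4.1 First Level: Building the Shortlist

Let $A$ be a nonempty finite subset of the unit ball. The next two lemmas are proved in Appendix E.

**Lemma 4.1** (Graded rounding). *Let $\lambda\in\mathbb R^d$, $s>0$ and $\Delta_a=\max_{a'\in A}\langle\lambda,a'-a\rangle$. There are a list $L\subseteq A$ with $|L|\le b$ and vectors $v_a$ such that, for every $a\in A$,*

$$a-v_a\in\operatorname{conv}L,\qquad \|v_a\|^2\le9\varepsilon^2(1+4\Delta_a/s),\qquad\langle\lambda,v_a\rangle\le\varepsilon(s-\Delta_a).$$

If $a$ is optimal for $\vartheta$, then $\Delta_a\le2\|\vartheta-\lambda\|$ and the gap is at most $\langle v_a,\vartheta\rangle$. Hence this list satisfies

$$\mathrm{gap}(A,L;\vartheta)\le\varepsilon s+3\varepsilon\|\vartheta-\lambda\|\sqrt{1+8\|\vartheta-\lambda\|/s}\qquad\text{for all }\vartheta. \tag{1}$$

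For $b\ge2$, the *safety list* $G(A)$ is the list obtained with $\lambda=0$, for which $\|v_a\|\le3\varepsilon$. For $b=1$ we have $\varepsilon=1$, and we put $G(A)=\emptyset$. In both cases,

$$\mathrm{gap}(A,L;\vartheta)\le3\varepsilon\|\vartheta\|\qquad\text{for every nonempty }L\text{ with }G(A)\subseteq L\subseteq A. \tag{2}$$

**Lemma 4.2** (Mean-preserving rounding). *Let $p_a\ge0$ with $\sum_ap_a\le1$. There are a random nonempty list $L\subseteq A$ with $|L|\le b$ and deterministic vectors $v_a$ such that*

$$\sum_ap_av_a=0,\qquad\sum_ap_a\|v_a\|^2\le45\varepsilon^2,$$

*and $\langle a,\vartheta\rangle-\mathbb E\max_{a'\in L}\langle a',\vartheta\rangle\le\langle v_a,\vartheta\rangle$ for all $a\in A$ and $\vartheta\in\mathbb R^d$.*

> **Select**$(A;Z_1,\dots,Z_n)$. Put $k=\log(eK/b)$.
> 1. If $k\ge d$, return the list of Lemma 4.1 with $\lambda=\frac1n\sum_iZ_i$ and $s=\sqrt{d/n}$.
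> 2. Otherwise, if $k>n$, return $G(A)$ together with one arbitrary arm.
> 3. Otherwise set $\gamma=\sqrt{k/n}/(3\varepsilon)$ and $W_a=1$ for all $a$. For $i=1,\dots,n$:
>    - Let $p_a=W_a/\sum_{a'}W_{a'}$. Call $a$ *heavy* if $p_a>1/b$, and *light* otherwise.
>    - Apply Lemma 4.2 to the weights $p_a\mathbf 1\{a\text{ light}\}$, obtaining $L$ and $(v_a)$. Let $L_i$ consist of $L$, $G(A)$ and the heavy arms.
>    - Multiply each light weight $W_a$ by $e^{g_a}$, where
>    $$g_a=\operatorname{clip}_{[-1,1]}(\gamma\langle v_a,Z_i\rangle)+2\min\{1,\gamma^2\|v_a\|^2\}.$$
>
>    Return $L_i$ for a uniformly random $i\in[n]$.

At most $b-1$ arms are heavy. So Select returns at most $3b-1$ arms if $b\ge2$, and one arm if $b=1$. Algorithm 1 therefore keeps at most $B$ categories.

### 4.2 Second Level: Choosing the Arm

Let $P_0(\mathcal X)=\mathcal X$. Given $P_\ell$, Lemma F.1 provides a randomized rule $\pi_\ell$ for choosing $x\in P_\ell(\mathcal X)$ with the following property. For $\mathcal X\sim\mathcal D$ and $\Sigma_\ell=\mathbb E\,xx^\top$,

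$$w_\ell(\mathcal X):=\max_{x\in P_\ell(\mathcal X)}\|\Sigma_\ell^{-1/2}x\|\quad\text{satisfies}\quad\mathbb E\,w_\ell(\mathcal X)^2\le2d. \tag{3}$$

Inverses are taken on the range of $\Sigma_\ell$. With the convention $0/0=0$, define

$$A_\ell(\mathcal X)=\Sigma_\ell^{-1/2}P_\ell(\mathcal X)/w_\ell(\mathcal X),\qquad Z_\tau=\Sigma_\ell^{-1/2}x_\tau r_\tau/\sqrt2\quad(\tau\text{ in phase }\ell).$$

From these $n=2^\ell$ vectors, Lemma F.2 gives estimates $\hat\mu(a)$ for $a\in A_\ell(\mathcal X)$ with accuracy $\beta/\sqrt n$, where $\beta=C\sqrt{\min\{d,\log K\}+\log T}$. The set $P_{\ell+1}(\mathcal X)$ retains the arms of $P_\ell(\mathcal X)$ whose estimate is within $2\beta/\sqrt n$ of the largest.

## 5 Theoretical Analysis

### 5.1 Preliminaries

The following guarantee for Select is proved in Appendix D.

**Proposition 5.1.** *Let $|A|\le K$ and $\|\vartheta\|\le1$. Let $Z_1,\dots,Z_n$ be i.i.d. with $\mathbb E Z_iZ_i^\top\preceq I$ and $\|\mathbb EZ_i-\vartheta\|\le n^{-1/2}$. Then the output $L$ of Select satisfies $\mathbb E\,\mathrm{gap}(A,L;\vartheta)\le C\eta\sqrt{\Lambda/n}$.*

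### 5.2 Regret Analysis

**Theorem 5.2.** *On every i.i.d. instance, with any number of categories, Algorithm 1 satisfies $\mathbb E\,\mathrm{err}_t\le C\eta\sqrt{d\Lambda/t}$ for all $t\le T$. Moreover,*

$$\mathbb E R_C(T)\le C\eta\sqrt{d\Lambda T},\qquad\mathbb ER(T)\le C\sqrt{dT\,(\min\{d,\log K\}+\log T)} .$$

The proof is in Appendix A. For the category-level regret, knowing $\mathcal D$ saves at most logarithmic factors in the following two settings.

**Theorem 5.3.** *There are learners with no prior knowledge of the pools such that:*

*(a) If the pools are fixed in advance or i.i.d., and the noise is standard Gaussian, then $\mathbb ER_C(T)\le C\eta\sqrt{d\Lambda T\log T}$.*

*(b) If the pools are chosen adaptively, then with probability at least $1-1/T$,*

$$R(T)\le Cd\sqrt T\log T\qquad\text{and}\qquad\sum_{t\le T}\mathrm{err}_t^2\le C\eta^2d^2\log^2T .$$

*On this event $R_C(T)\le C\eta d\sqrt T\log T$, and under margin $\zeta$ the optimal categories are missed in at most $C\eta^2d^2\zeta^{-2}\log^2T$ rounds.*

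The proof is in Appendix B. The learner in (a) plays only to explore, so we make no claim about its $R(T)$. Part (b) has the optimal rate up to $\log T$ when $K\ge Be^d$.

### 5.3 Category-level Recommendation Analysis

**Theorem 5.4.** *Let $B\ge1$, $K\ge\max\{2B,4\}$ and $0<\zeta\le c\eta\sqrt{\Lambda/d}$. There are a distribution $\mathcal D$, with unit-length arms in $2B$ disjoint categories, and a finitely supported prior on $\theta$ with the following properties. Every resulting instance has margin $\zeta$. Under standard Gaussian noise, every learner, even one given $\mathcal D$ and the prior, satisfies*

$$\mathbb P(\mathrm{err}_t\ge\zeta)\ge1/8\qquad\text{for all }t\le c\,\eta^2d\Lambda/\zeta^2 .$$

The bound persists if the categories are split further, because $B$ finer categories lie inside $B$ coarser ones.

Define the *capture time* $T^*(\zeta)$ as the least $t$ for which some learner, given $\mathcal D$, keeps an optimal category in round $t$ with probability at least $0.9$ on every i.i.d. instance of margin $\zeta$.

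**Corollary 5.5.** *For i.i.d. instances with $\mathcal D$ given, $T\ge d^2$ and $0<\zeta\le c\eta\sqrt{\Lambda/d}$,*

$$\inf_{\text{learner}}\ \sup_{\text{instance}}\mathbb ER_C(T)=\Theta\!\left(\frac{\sqrt{d\Lambda T}}{B^{2/(d-1)}}\right),\qquad T^*(\zeta)=\Theta\!\left(\frac{d\Lambda}{\zeta^2B^{4/(d-1)}}\right).$$

*The constants are absolute. Both statements remain true if the number of categories is capped at any value that is at least $2B$.*

Both results are proved in Appendix C.

**Remark 1** (The $(B\zeta)^{-2}$ law). Appendix F of Qi et al. (2026) enlarges the tolerated estimation error from $\zeta$ to $B\zeta$. The margin condition alone does not support this step, because all suboptimal categories may be tied. Their threshold also contains data-dependent quantities, so we compare only the dependence on $B$ for a fixed reward class. By Theorem 5.4, no bound of the form $C(d)/(B\zeta)^2$ holds when $d\ge4$ and the class contains the linear functions above. For the values $d=41$ and $B=8$ in their experiments, $B^{4/(d-1)}\approx1.23$, whereas $B^2=64$.

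## 6 Conclusion

For linear rewards, keeping $B$ categories multiplies the category-level regret by $B^{-2/(d-1)}$ and replaces $\log K$ by $\log(K/B)$. No learner does better while $B$ is at most half the number of categories. The result is statistical. Our filters read every context, and we do not claim that Algorithm 1 is computationally efficient. The lower bound applies to all filters, including those that see only category summaries.

## A Proof of the Regret Bound (Theorem 5.2)

In round 1, (2) gives $\mathrm{err}_1\le3\varepsilon$. Now fix a round $t$ in phase $\ell+1$, and put $n=2^\ell>t/4$.

For any $j\le\ell$, condition on $\mathcal X_t$ and on the phases before $j$. This fixes $A_j(\mathcal X_t)$. The vectors $Z_\tau$ of phase $j$ are then i.i.d. with mean $\vartheta_j=\Sigma_j^{1/2}\theta/\sqrt2$, whose norm is at most one. Since $\mathbb E[r_\tau^2\mid x_\tau]\le2$, they satisfy $\mathbb EZ_\tau Z_\tau^\top\preceq I$. An arm $x$ and its rescaled version $a$ are related by

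$$\langle x,\theta\rangle=\sqrt2\,w_j(\mathcal X_t)\langle a,\vartheta_j\rangle .$$

Let $E$ be the event that the estimates on $A_j(\mathcal X_t)$ have the stated accuracy for all $j\le\ell$. Lemma F.2 and a union bound give $\mathbb P(E^c)\le1/T$. On $E$, an optimal arm survives every pruning step.

Hence on $E$ we have $\mathrm{err}_t\le\sqrt2\,w_\ell(\mathcal X_t)\,\mathrm{gap}(A_\ell(\mathcal X_t),L;\vartheta_\ell)$, where $L$ is the output of Select. On $E^c$, (2) gives $\mathrm{err}_t\le3\varepsilon$. The gap is always nonnegative, so Proposition 5.1 and (3) yield

$$\mathbb E\,\mathrm{err}_t\le C\eta\sqrt{\Lambda/n}\;\mathbb Ew_\ell(\mathcal X_t)+3\varepsilon/T\le C\eta\sqrt{d\Lambda/t}.$$

On $E$, every arm of $P_{\ell+1}(\mathcal X_t)$ has regret at most $4\sqrt2\,\beta w_\ell(\mathcal X_t)/\sqrt n$. The expected regret of $x_t$ is therefore at most $C\beta\sqrt{d/t}+2/T$. Summing both bounds over $t$ finishes the proof. ∎

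## B Unknown and Adaptive Pools (Theorem 5.3)

Let $V_t=I+\sum_{\tau<t}x_\tau x_\tau^\top$ and $w_t=\|x_t\|_{V_t^{-1}}\le1$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives

$$\sum_{t\le T}w_t^2\le2d\log(1+T). \tag{4}$$

In both parts the learner keeps one category for $x_t$ and one for each listed arm.

**(a)** Condition on the pools. Play an arm maximizing $\|x\|_{V_t^{-1}}$, so that the played arms do not depend on the noise. In round $t$, draw independent $\xi_0,\dots,\xi_t\sim N(0,I)$, let $\bar\xi$ be the average of $\xi_1,\dots,\xi_t$, and set

$$Y=V_t^{-1/2}\Big(\sum_{\tau<t}x_\tau r_\tau+\xi_0\Big),\qquad Z_i=\frac{Y+\sqrt t\,(\xi_i-\bar\xi)}{\sqrt{2t}}\quad(i\in[t]).$$

Then $Y\sim N(y,I)$, where $y=(V_t^{1/2}-V_t^{-1/2})\theta$ and $\|y\|^2\le\|V_t\|\le t$. Computing covariances shows that the $Z_i$ are i.i.d. $N(y/\sqrt{2t},I/2)$. They satisfy the hypotheses of Proposition 5.1 with $n=t$ and $\vartheta=V_t^{1/2}\theta/\sqrt{2t}$.

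Run Select on $V_t^{-1/2}\mathcal X_t/w_t$. Undoing the scaling gives $\mathbb E\,\mathrm{err}_t\le C\eta w_t\sqrt\Lambda$. Now use (4) and Cauchy–Schwarz.

**(b)** Let $\hat\theta_t=V_t^{-1}\sum_{\tau<t}x_\tau r_\tau$ and $\alpha=1+\sqrt{2\log T+d\log(1+T)}$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$ we have $\|\hat\theta_t-\theta\|_{V_t}\le\alpha$ for all $t\le T$. We work on this event.

Play an arm maximizing $\langle x,\hat\theta_t\rangle+2\alpha\|x\|_{V_t^{-1}}$. An optimal arm $x^*$ then satisfies

$$\langle x^*,\theta\rangle+\alpha\|x^*\|_{V_t^{-1}}\le\langle x_t,\hat\theta_t\rangle+2\alpha w_t\le\langle x_t,\theta\rangle+3\alpha w_t .$$

So $x_t$ has regret at most $3\alpha w_t$, and $\|x^*\|_{V_t^{-1}}\le3w_t$. If $w_t=0$, then $x_t$ is optimal. Otherwise take the list of Lemma 4.1 for

$$A=\{V_t^{-1/2}x/(3w_t):x\in\mathcal X_t,\ \|x\|_{V_t^{-1}}\le3w_t\},\qquad\lambda=V_t^{1/2}\hat\theta_t,\qquad s=\alpha .$$

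Inequality (1) with $\vartheta=V_t^{1/2}\theta$ gives $\mathrm{err}_t\le30\varepsilon\alpha w_t$. The claims follow from (4). ∎

## C Proof of the Lower Bound (Theorem 5.4 and Corollary 5.5)

**Parameters.** Put

$$q=\min\{\lfloor K/(2B)\rfloor,2^d\},\quad N=2Bq\ge4,\quad m=\min\{d,1+\lfloor\log N\rfloor\}\ge2,\quad J=\lfloor d/m\rfloor .$$

Since $2\lfloor K/(2B)\rfloor\ge\max\{2,K/(2B)\}\ge\sqrt{K/B}$, we have $\Lambda\le2\log(2q)$. We also have $\Lambda\le2m$ and $mJ\ge d/2$.

Let $U\subset S^{m-1}$ be the $N$-point code of Lemma F.3, with separation $\rho=(4N)^{-1/(m-1)}$. Then $\rho^2\ge2^{-10}\eta$. If $m=d$, this follows from $4N\le2^{d+3}B$. If $m<d$, then $m-1\ge\max\{1,\frac12\log N\}$, so $\rho^2\ge e^{-4}/16\ge2^{-10}$.

**Instances.** Take $J$ disjoint blocks of $m$ coordinates. On block $j$, set $\theta=\mu u_j$, where $\mu=2^{11}\zeta/\eta$ and the $u_j$ are independent and uniform on $U$. The remaining coordinates are zero. Then $\|\theta\|^2=J\mu^2\le2d\mu^2/\Lambda\le1$ when $c$ is small.

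Split $U$ into $q$ fixed groups of size $2B$. Each pool is a copy of $U$ in a uniformly random block. Each group is assigned to the $2B$ categories by a fresh, independent, uniformly random bijection.

In block $j$, every arm $u\ne u_j$ is worse than $u_j$ by $\mu\|u-u_j\|^2/2\ge\zeta$. So the margin is $\zeta$.

**Information.** Fix $t\le c\eta^2d\Lambda/\zeta^2$ and a block $j$. Let $H$ consist of the history before round $t$, the learner's random seed, and all $u_i$ with $i\ne j$. Put $\mathcal I=I(u_j;H)$.

Rounds in other blocks act as zero measurements of $\mu u_j$. Thus Lemma F.4 applies with $s^2=4\mu^2/m$ and $M=t/J$. It gives $\mathcal I^2\le z(\mathcal I+2)$, where $z=8\mu^2t/d\le2^{25}c\Lambda$. Hence $\mathcal I\le z+\sqrt{2z}$. Since $\Lambda\le2\log(2q)$, a small enough $c$ ensures

$$\mathcal I\le\log(2q)/300. \tag{5}$$

Condition on round $t$ using block $j$. That event and the new category labels are independent of $(u_j,H)$. Let $p$ be the posterior of $u_j$ given $H$. The probability of missing the optimal category is the expected $p$-mass outside the kept categories.

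**Case $q<2^{10}$.** By (5), $\mathcal I\le1/32$. By Pinsker's inequality, the expected total variation distance from $p$ to the uniform law is at most $1/8$. The kept categories contain at most half of $U$, so the miss probability is at least $3/8$.

**Case $q\ge2^{10}$.** Call $u$ light if $p_u\le1/(32B)$, and let $Q$ be the total light mass. At most $32B$ arms are not light. Fano's inequality for lists and (5) give

$$1-\mathbb EQ\le\frac{\mathcal I+\log2}{\log(q/16)}\le\frac12 .$$

Let $Q_i$ be the light mass of category $i$. Given $H$, it is a sum of independent terms, one per group. Its mean is $Q/(2B)$, and its variance is at most $\sum_{u\text{ light}}p_u^2/(2B)\le1/(64B^2)$. Hence $\Xi=\sum_i|Q_i-Q/(2B)|$ satisfies $\mathbb E\,\Xi\le1/4$.

The deviations $Q_i-Q/(2B)$ sum to zero. So any $B$ categories, however chosen, leave out light mass at least $Q/2-\Xi/2$. The miss probability is therefore at least $1/4-1/8=1/8$. This proves Theorem 5.4. ∎

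**Proof of Corollary 5.5.** The upper bound on regret is Theorem 5.2. For the lower bound, apply Theorem 5.4 with $\zeta=c\eta\sqrt{d\Lambda/T}$, where we may assume $c\le1$. This value is admissible because $T\ge d^2$, and the theorem then covers every $t\le T$. So $\mathbb ER_C(T)\ge\zeta T/8$.

Under margin $\zeta$, Markov's inequality bounds the miss probability of Algorithm 1 by $C\eta\sqrt{d\Lambda/t}/\zeta$. This bounds $T^*$ from above. Theorem 5.4 bounds it from below, since $1/8>0.1$. ∎

## D Bounding the Error of Select (Proposition 5.1)

Since $K/B\ge2$ and $b\ge B/7$, we have $\min\{d,k\}\le C\Lambda$. It suffices to prove the bound $C\varepsilon\sqrt{\min\{d,k\}/n}$.

In Step 1, $\mathbb E\|\lambda-\vartheta\|^2\le(d+1)/n\le2s^2$. Inequality (1) and Cauchy–Schwarz bound the expected gap by $C\varepsilon s$. In Step 2, (2) bounds the gap by $3\varepsilon\le3\varepsilon\sqrt{k/n}$.

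Consider Step 3, where $k\le n$. Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_{i-1}$. In iteration $i$, write $z_a=\gamma\langle v_a,Z_i\rangle$ and $\sigma_a=\gamma\|v_a\|$, and put $g_a=0$ for heavy arms. We will use

$$\mathbb E_iz_a^2\le\sigma_a^2,\qquad|z-\operatorname{clip}_{[-1,1]}(z)|\le z^2/4,\qquad|g_a|\le3 .$$

**The total weight grows slowly.** For a light arm, $\mathbb E_ig_a\le\mathbb E_iz_a+\frac94\sigma_a^2$ and $\mathbb E_ig_a^2\le10\sigma_a^2$. Since $e^g\le1+g+2g^2$ on $[-3,3]$,

$$\mathbb E_ie^{g_a}\le1+\mathbb E_iz_a+23\sigma_a^2 .$$

By Lemma 4.2, $\sum_{a\text{ light}}p_az_a=0$ and $\sum_{a\text{ light}}p_a\sigma_a^2\le5k/n$. So the total weight $S_i$ after $i$ iterations satisfies $\mathbb E_iS_i\le e^{115k/n}S_{i-1}$.

Let $S^*=\max\{K,S_0,\dots,S_n\}$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(S^*>Ke^{115k+u})\le e^{-u}$ for $u\ge0$. Therefore $\mathbb E\log S^*\le\log K+115k+1$.

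Fix an arm $a^*$ that is optimal for $\vartheta$. Its weight changes only when it is at most a $1/b$ fraction of the total, and then by a factor of at most $e^3$. So its final weight is at most $e^3S^*/b$, and

$$\mathbb E\log W_{a^*}\le116k+3. \tag{6}$$

**The gap increases the optimal arm's weight.** Let $h_i=\mathbb E_i\,\mathrm{gap}(A,L_i;\vartheta)$. We claim that

$$\mathbb E_ig_{a^*}\ge\gamma h_i-\frac1{2n}. \tag{7}$$

Write $\sigma=\sigma_{a^*}$. There are three cases.

- If $a^*$ is heavy, it belongs to $L_i$, so $h_i=0=g_{a^*}$.
- If $a^*$ is light and $\sigma>1$, then $g_{a^*}\ge1\ge3\varepsilon\gamma\ge\gamma h_i$, by $k\le n$ and (2).
- If $a^*$ is light and $\sigma\le1$, then $h_i\le\langle v_{a^*},\vartheta\rangle$ by Lemma 4.2, so
$$\mathbb E_ig_{a^*}\ge\mathbb E_iz_{a^*}+\tfrac74\sigma^2\ge\gamma\langle v_{a^*},\vartheta\rangle-\frac\sigma{\sqrt n}+\tfrac74\sigma^2\ge\gamma h_i-\frac1{2n}.$$

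Summing (7) and using (6) gives $\gamma\sum_i\mathbb Eh_i\le120k$. The expected gap of the output is thus at most $120k/(\gamma n)=360\varepsilon\sqrt{k/n}$. ∎

## E Lemmas for Rounding

We first recall the Dudley–Bronshtein–Ivanov argument, to confirm that its constant does not depend on $d$.

**Lemma E.1.** *Let $A$ be a nonempty finite subset of the unit ball and $0<\kappa\le1$. Some $L\subseteq A$ with $|L|\le(1296/\kappa)^{(d-1)/2}$ has its convex hull within distance $\kappa$ of every point of $A$.*

**Proof.** Take a maximal $2\sqrt\kappa$-separated set on the sphere of radius $2$. Comparing volumes in the shell of half-width $\sqrt\kappa$ bounds its size by $2d(3/\sqrt\kappa)^{d-1}$. Project each of its points onto $\operatorname{conv}A$, and write the projection as a convex combination of at most $d+1$ points of $A$. Let $L$ collect these points. The size bound follows from $2d(d+1)\le12^{d-1}$.

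Given a unit vector $w$, let $x\in A$ maximize $\langle w,\cdot\rangle$. Choose $\tau\ge1$ such that $y=x+\tau w$ has norm $2$. Let $y'$ be a point of the separated set within $2\sqrt\kappa$ of $y$, and let $x'$ be its projection. Since $\langle y'-x',x-x'\rangle\le0$,

$$\tau\langle w,x-x'\rangle\le\langle y-y',x-x'\rangle-\|x-x'\|^2\le\|y-y'\|^2/4\le\kappa .$$

So the support functions of $A$ and $L$ differ by at most $\kappa$ on the unit sphere, which proves the claim. ∎

**Proof of Lemma 4.1.** Put $C_0=24\cdot1296$ and $C_1=25C_0$. Let $a_0\in A$ maximize $\langle\lambda,\cdot\rangle$. If $\varepsilon=1$, take $L=\{a_0\}$ and $v_a=a-a_0$.

Otherwise, for $j\ge0$ define

$$\varepsilon_j=2^j\varepsilon,\qquad A^{(j)}=\{a:\Delta_a\le4^js\},\qquad\|v\|_j^2=\|v\|^2+\frac{\langle\lambda,v\rangle^2}{(4^js)^2}.$$

The norm $\|\cdot\|_j$ is Euclidean, and $A^{(j)}-a_0$ lies in its ball of radius $3$. For each $j$ with $\varepsilon_j\le1$, apply Lemma E.1 in this norm with $\kappa=\varepsilon_j/24$. This gives $L^{(j)}\subseteq A^{(j)}$ of size at most $(C_0/\varepsilon_j)^{(d-1)/2}$, whose hull is within $\|\cdot\|_j$-distance $\varepsilon_j/8$ of each point of $A^{(j)}$. Let $L=\{a_0\}\cup\bigcup_jL^{(j)}$. Then

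$$|L|\le1+(C_0/\varepsilon)^{(d-1)/2}\sum_{j\ge0}2^{-j/2}\le(C_1/\varepsilon)^{(d-1)/2}=b .$$

Given $a$, let $j$ be the least index with $a\in A^{(j)}$. If $j\ge1$, then $4^js<4\Delta_a$. In all cases $\varepsilon_j^2\le\varepsilon^2(1+4\Delta_a/s)$, so the norm bound will follow from $\|v_a\|\le3\varepsilon_j$.

If $\varepsilon_j>1$, take $v_a=a-a_0$. Then $\|v_a\|\le2\le3\varepsilon_j$ and $\langle\lambda,v_a\rangle=-\Delta_a\le\varepsilon(s-\Delta_a)$.

If $\varepsilon_j\le1$, choose $a'\in\operatorname{conv}L^{(j)}$ with $\|a-a'\|_j\le\varepsilon_j/8$, and move it toward $a_0$:

$$v_a=a-\big((1-\varepsilon_j)a'+\varepsilon_ja_0\big).$$

Then $\|v_a\|\le3\varepsilon_j$ and $\langle\lambda,v_a\rangle\le\varepsilon_j(4^js/8-\Delta_a)$. For $j=0$ the last bound is at most $\varepsilon(s-\Delta_a)$. For $j\ge1$ it is at most $-\varepsilon_j\Delta_a/2\le-\varepsilon\Delta_a$. ∎

**Proof of Lemma 4.2.** Call a pair $(L,(v_a))$ *admissible* if $L\subseteq A$, $|L|\le b$, $a-v_a\in\operatorname{conv}L$ for all $a$, and $\sum_ap_a\|v_a\|^2\le45\varepsilon^2$. Let $\mathcal M$ be the set of vectors $\sum_ap_av_a$ over admissible pairs. It is compact, and it is nonempty by Lemma 4.1 with $\lambda=0$.

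Suppose that $0\notin\operatorname{conv}\mathcal M$. Then there are $\lambda$ and $\kappa>0$ with $\langle\lambda,y\rangle\ge\kappa$ for all $y\in\mathcal M$. Apply Lemma 4.1 with this $\lambda$ and $s=\sum_ap_a\Delta_a+\kappa/2$. The resulting pair is admissible, yet

$$\Big\langle\lambda,\sum_ap_av_a\Big\rangle\le\varepsilon\Big(s-\sum_ap_a\Delta_a\Big)\le\kappa/2,$$

a contradiction.

So some finite mixture of admissible pairs has $\mathbb E\sum_ap_av_a=0$. Draw $L$ from this mixture, and replace each $v_a$ by its expectation. Jensen's inequality preserves the second-moment bound. The last claim holds for each pair because $a-v_a\in\operatorname{conv}L$, and so it holds on average. ∎

## F Lemmas for Design, Estimation and Information

The first two lemmas are standard.

**Lemma F.1.** *Let $P$ be a random nonempty finite subset of the unit ball. There is a randomized rule choosing $x\in P$ such that, with $\Sigma=\mathbb Exx^\top$, we have $P\subseteq\operatorname{range}\Sigma$ almost surely and $\mathbb E\max_{x\in P}x^\top\Sigma^{-1}x\le2d$.*

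**Proof.** Restrict to the range of the matrix given by the uniform rule, which contains $P$ almost surely. The attainable matrices form a bounded convex set. Let $\Sigma_*$ maximize the determinant on its closure. First-order optimality gives $\operatorname{tr}(\Sigma_*^{-1}\Sigma')\le d$ for every attainable $\Sigma'$. Apply this to the rule that maximizes $x^\top\Sigma_*^{-1}x$, and then choose an attainable $\Sigma\succeq\Sigma_*/2$. ∎

**Lemma F.2.** *Let $Z_1,\dots,Z_n$ be i.i.d. with mean $\vartheta$ and $\mathbb EZ_iZ_i^\top\preceq I$. For any fixed set $A$ of at most $K$ points in the unit ball, there are estimates with $\max_{a\in A}|\hat\mu(a)-\langle a,\vartheta\rangle|\le\beta/\sqrt n$ with probability at least $1-T^{-2}$.*

**Proof.** A variable with second moment at most one has a mean estimator with error $C\sqrt{\log(2/\delta)/n}$ at confidence $1-\delta$. Use the median of means, or use zero if this bound exceeds one. If $\log K\le d$, take a union bound over $A$. Otherwise take it over a $1/2$-net of the unit sphere of size at most $5^d$, and let $\hat\vartheta$ minimize the largest discrepancy from the estimates on the net. Then $\|\hat\vartheta-\vartheta\|$ is at most four times the largest error on the net, and we put $\hat\mu(a)=\langle a,\hat\vartheta\rangle$. ∎

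**Lemma F.3.** *Let $m\ge2$ and $N\ge e^{m-1}$. There is a set $U\subset S^{m-1}$ of $N$ points, with pairwise distances at least $\rho=(4N)^{-1/(m-1)}$, such that $\frac1N\sum_{u\in U}\exp(m\langle u,w\rangle^2/4)\le e^2$ for every unit vector $w$.*

**Proof.** Draw $2N$ independent uniform points $u_i$. A cap of Euclidean radius $\rho\le1$ has measure at most $\rho^{m-1}/2$. So the expected number of pairs closer than $\rho$ is at most $N/4$.

The even moments of $\sqrt m\langle u_1,w\rangle$ are at most those of a standard Gaussian, so $\mathbb E\exp(m\langle u_1,w\rangle^2/4)\le\sqrt2$. Expanding the exponential gives, for all unit $w$ at once,

$$\frac1{2N}\sum_ie^{m\langle u_i,w\rangle^2/4}\le\sqrt2+D,\qquad D=\sum_{j\ge0}\frac{(m/4)^j}{j!}\Big\|\frac1{2N}\sum_iu_i^{\otimes2j}-\mathbb Eu_1^{\otimes2j}\Big\| .$$

Each tensor $u_i^{\otimes2j}$ has Euclidean norm one, so $\mathbb ED\le e^{m/4}/\sqrt{2N}\le1$.

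By Markov's inequality, some outcome has $D\le2$ and at most $N$ close pairs. Delete $N$ points, including one from each close pair. The average over the remaining points is at most $2(\sqrt2+2)<e^2$. ∎

**Lemma F.4.** *Let $\vartheta$ have a finitely supported prior with $\mathbb E\exp(\langle\vartheta,w\rangle^2/s^2)\le e^2$ for all unit $w$. Let $H$ be the history of finitely many adaptive measurements $r_\tau=\langle x_\tau,\vartheta\rangle+N(0,1)$, including any auxiliary randomness independent of $\vartheta$ and the noise. If $\mathbb E\sum_\tau\|x_\tau\|^2\le M$, then $\mathcal I=I(\vartheta;H)$ satisfies $\mathcal I^2\le s^2M(\mathcal I+2)$.*

**Proof.** Let $\mathsf P_\vartheta$ be the law of $H$ given $\vartheta$, and let $\mathsf Q$ be its mixture under the prior $N(0,\sigma^2I)$. Under this Gaussian prior the posterior is $N(\nu,\Gamma^{-1})$, where $\Gamma=\sigma^{-2}I+\sum_\tau x_\tau x_\tau^\top$ and $\nu$ is a function of $H$. By Bayes' rule,

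$$\log\frac{d\mathsf P_\vartheta}{d\mathsf Q}=\frac12\log\det(\sigma^2\Gamma)+\frac{\|\vartheta\|^2}{2\sigma^2}-\frac12\|\vartheta-\nu\|_\Gamma^2\le\frac{\sigma^2}2\sum_\tau\|x_\tau\|^2+\frac{2\langle\vartheta,\nu\rangle-\|\nu\|^2}{2\sigma^2}.$$

The last numerator is at most $\langle\vartheta,w(H)\rangle^2$, where $w(H)$ is a unit vector along $\nu$.

Return to the true prior. The Donsker–Varadhan inequality, applied against the product of the marginals of $\vartheta$ and $H$, gives $\mathbb E\langle\vartheta,w(H)\rangle^2\le s^2(\mathcal I+2)$. Therefore

$$\mathcal I\le\mathbb E\,\mathrm{KL}(\mathsf P_\vartheta\,\|\,\mathsf Q)\le\frac{\sigma^2M}2+\frac{s^2(\mathcal I+2)}{2\sigma^2}.$$

Minimizing over $\sigma>0$ proves the lemma. ∎
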